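# Motion Planning for a Tethered Pair That Must Keep Its Cable Wrapped

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two point robots move among polygonal obstacles in the plane. They are joined by a taut cable of length less than $\ell$, which may cross itself. Since a cable gets its grip on the terrain by bending around obstacles, we ask whether the robots can reach their destinations while its total bending angle stays above a threshold $\theta$. Without this requirement, reachability is a shortest path computation. It remains one if the requirement is imposed and one robot is anchored. When both robots move, we prove that the problem is PSPACE-complete, even in one fixed workspace with fixed destinations. In that workspace the shortest solution can have length exponential in $\ell$. We also show that a margin removes the difficulty. For each fixed $\varepsilon\in(0,1)$, an algorithm using polynomially many real arithmetic operations either finds a motion that respects $\ell$ and keeps the angle above $(1-\varepsilon)\theta$, or correctly reports that none keeps it above $\theta$. The dependence on $1/\varepsilon$ cannot be made polynomial unless P = PSPACE.

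## 1 Introduction

Roped climbers who move together along a ridge weave their rope between the rocks, so that the terrain will take most of the load if one of them falls. The classical capstan formula quantifies the effect. A rope that bends through a total angle $\Omega$, with friction coefficient $\mu$, sustains a ratio $e^{\mu\Omega}$ between the tensions at its ends. A tethered pair of rovers could protect itself in the same way, provided that $\Omega$ stays large for the whole journey.

Teshnizi and Shell (2021) studied shortest motions for two robots joined by a cable of bounded length. They showed that the length need only be checked at the start and at the goal. They also observed that the cable's contacts form a *deque*, whereas those of an anchored robot form a *stack*, and that the pair can always regroup by emptying the deque. But an empty deque is a cable that gives no protection. This suggests our question: **how hard is it to move the pair if the cable must stay wrapped?**

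The difference between a stack and a deque now becomes decisive. With an anchored robot the problem takes polynomial time (Corollary 2). With two moving robots it is PSPACE-complete, even if the workspace and the destinations are fixed (Theorem 3). The follower cannot release any wrap until the leader has gathered more, and the leader's reach depends on the route that the follower is leaving. This lets the cable carry the tape of a computation, which the robots execute by driving laps.

The construction needs both constraints to be nearly tight. If any fixed fraction of the wrap may be given up, planning takes polynomial time and needs no extra cable (Theorem 2).

## 2 Related Work

Shortest paths for an anchored robot can be found in polynomial time (Xavier 1999), and practical planners search graphs that record the cable's homotopy class (Kim et al. 2014; Salzman and Halperin 2015). Our model of a pair is that of Teshnizi and Shell (2021). In all these problems, taking in cable is harmless. Friction between tethers and terrain has been studied as a means of support (Page et al. 2023) and in sensing (Shimada et al. 2026). We know of no earlier complexity result for planning under a lower bound on the wrap.

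The nearest hardness results concern paths that slide through graphs. The game Snake is PSPACE-complete (De Biasi and Ophelders 2018), as is sliding a simple path in both directions (Demaine et al. 2019). There the difficulty comes from self-avoidance, and the latter problem takes polynomial time when the number of independent cycles is fixed. Our cable never obstructs itself, and our entire workspace is fixed.

The mechanism of our reduction is closest to the window-stability objectives of Brázdil et al. (2016), which bound the weight of each window of a walk from above and below. For a single objective with unary numbers, they use overlapping windows to prove NP-hardness on graphs and PSPACE-hardness for two-player games. We also pass information through overlapping windows, but we have no opponent, only an upper bound, and a window that may move backward. Their algorithm is exponential in the number of checkpoints per window, much as ours is in the number of pieces of the cable.

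We borrow three further ideas. The graph of Section 4 is a directed, polygonal form of the tangent visibility graph (Pocchiola and Vegter 1996). Section 5 uses the rounding familiar from restricted shortest paths (Hassin 1992). Section 6 uses the fact that a deterministic computation is not spoiled by allowing backward steps (Lewis and Papadimitriou 1982).

## 3 Problem statement

The free space $\mathscr W$ is a compact connected region bounded by pairwise disjoint simple polygons. These have $n$ vertices in total, none with a straight angle. A vertex is *reflex* if the angle of $\mathscr W$ there exceeds $\pi$. Robots $a$ and $b$ are points, and both they and the cable may cross the cable.

A path is *taut* if it is locally shortest. The universal cover $X$ of $\mathscr W$ is a CAT(0) space. Hence taut paths are exactly the projections of shortest paths of $X$, and these are unique and depend continuously on their endpoints (Bridson and Haefliger 1999, Chapters II.1, II.4 and II.5).

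A *configuration* is a taut path $c$ from $a$ to $b$, and $L(c)$ is its length. In a *motion*, the ends of a lift of $c$ move continuously in $X$, and the cable is the shortest path between them.

**Definition 1 (Wrap).** A configuration is polygonal, and changes direction only at reflex vertices, called its *bends*. Its *wrap* $\Omega(c)$ is the sum of the unsigned changes of direction at its bends. It is *secure* if
$$L(c)<\ell\quad\text{and}\quad\Omega(c)>\theta .$$

**Definition 2 (WPMPP).** An instance of the *wrapped pair motion planning problem* consists of:

- the free space $\mathscr W$;
- destinations $\mathbf d_a,\mathbf d_b\in\mathscr W$;
- a length $\ell>0$ and a threshold $\theta\ge0$;
- a secure configuration $c_0$, given by its endpoints and bends.

A *solution* is a motion through secure configurations that starts at $c_0$ and ends with $a$ at $\mathbf d_a$ and $b$ at $\mathbf d_b$.

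Every bend contributes less than $\pi$, so $\theta$ is at most linear in the input size. In statements about complexity classes, the coordinates and $\ell$ are rational and $\theta$ is an integer multiple of $\pi/2$. The running times of our algorithms count operations on real numbers, including the computation of lengths and angles.

If the condition on $\Omega$ is dropped, a motion exists exactly when $\mathbf d_a$ and $\mathbf d_b$ are at distance less than $\ell$ in $\mathscr W$. Indeed, $b$ can follow the cable to $a$, accompany it to $\mathbf d_a$, and continue alone.

## 4 The solution concept

We first replace motions by operations on a deque. To do so, we give the turning of the cable around a vertex its own edges.

A direction $u$ is *tangent* at a reflex vertex $v$ if $v\pm\eta u\in\mathscr W$ for all small $\eta>0$. The tangent directions form two disjoint closed arcs, each shorter than $\pi$. On one the obstacle lies to the left of $u$, and we orient it counterclockwise. On the other it lies to the right, and we orient it clockwise. A polygonal path in $\mathscr W$ is taut exactly when each change of direction occurs at a reflex vertex and advances along one of these arcs.

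**Definition 3 (Turn graph).** The directed graph $\mathcal T$ has a source, a sink, and a node $(v,u)$ whenever $u$ is tangent at $v$ and parallel to a line joining $v$ to another vertex or to a destination. It has three kinds of edges.

- A *turn edge* joins consecutive nodes of an oriented arc. Its length is $0$ and its wrap is the angle between their directions.
- A *straight edge* joins $(v,u)$ to $(v',u)$ if the segment $vv'$ has direction $u$, lies in $\mathscr W$, and contains no other vertex.
- A *terminal edge* joins the source to $(v,u)$ if the segment $\mathbf d_av$ has direction $u$ and lies in $\mathscr W$. Likewise, one joins $(v,u)$ to the sink for the segment $v\mathbf d_b$.

Edges of the last two kinds have the length of their segment and wrap $0$.

The graph has size $O(n^2)$. We extend $L$, $\Omega$ and the word *secure* to directed walks by summing over edges. A *move* turns one secure walk into another by pushing or popping one edge at either end. If a secure walk is a subwalk of another, then every walk between them is secure, so the two are connected by moves.

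For a configuration $c$ with a bend, let $K(c)$ be the walk that follows $c$ from its first bend through its last. The direction entering the first bend is rounded backward along its arc to a node, and the direction leaving the last bend is rounded forward. If $c$ is secure, then so is $K(c)$.

**Lemma 1.** *Let $c$ have a bend. Every configuration $c'$ close enough to $c$ contains the part of $c$ between its first and last bends, and turns by nearly the same angle at each bend of $c$. Moreover, $K(c)$ is a subwalk of $K(c')$.*

*Proof.* Work in $X$. Let $v,v'$ be the first and last bends of $c$, and let $a',b'$ be the ends of $c'$. As $a'$ tends to $a$, the shortest path from $a'$ to $v$ tends to the first segment of $c$. Within a fixed small distance of $v$ this path is straight, so its direction at $v$ converges too. The same holds at $v'$.

At a bend, the angle between the two segments, measured through the free space, exceeds $\pi$. This condition is open. Hence the path from $a'$ to $v$, along $c$ to $v'$, and on to $b'$ is taut, and so equals $c'$.

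Finally, the direction in which $c'$ enters $v$ still precedes the head of the first edge of $K(c)$. So $K(c')$ contains that edge, and similarly the last one. ∎

**Theorem 1.** *A WPMPP has a solution if and only if moves lead from $K(c_0)$ to a walk from the source to the sink.*

*Proof.* Suppose there is a solution. By Lemma 1, the class of $K(c)$ under moves is locally constant along it, and hence constant. For the final configuration $c$, adding the two terminal edges to $K(c)$ gives a walk with the length and wrap of $c$.

Conversely, realize a secure walk by the polygonal path through its vertices. At each end that is not the source or sink, add a stub of small length $\eta$ along the tangent line of the end node. The result is taut and has the wrap of the walk. It is secure when $\eta$ is small.

To push a turn edge, swing the stub about its vertex. To push any other edge, prolong the stub. Neither operation decreases the length or the wrap, so all intermediate configurations are secure. Pops are the reverse motions. Finally, $c_0$ reaches the realization of $K(c_0)$ by shortening its end segments to stubs and swinging them forward. ∎

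Only short walks are needed. Call a walk *lean* if deleting its first and last edges leaves wrap at most $\theta$. Call it *finishing* if it starts at the source and extends to a source-to-sink walk of length less than $\ell$. For a secure walk $K$, let $P(K)$ be its shortest secure prefix. Put $P_0=P(K(c_0))$.

**Lemma 2.** *A WPMPP has a solution if and only if moves through lean walks lead from $P_0$ to a finishing walk. If $\mathcal T$ has $V$ nodes, a lean walk has at most $H=(\lfloor\theta/2\pi\rfloor+1)V+2$ edges.*

*Proof.* Sufficiency follows from Theorem 1. For necessity, replace each walk $K$ in the sequence of Theorem 1 by $P(K)$. The last walk becomes finishing, and a move at $b$'s end does not change $P(K)$. For a move between $K$ and $eK$, push $e$ onto $P(K)$ and then pop at $b$'s end until $P(eK)$ remains. The walks used are prefixes of $eP(K)$, so they are lean. They lie between $P(eK)$ and $eK$, so they are secure.

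Any $V$ consecutive edges contain a cycle. A cycle traces a closed polygon, so its wrap is at least $2\pi$. This gives the bound $H$. ∎

**Corollary 1.** *WPMPP is in PSPACE. For $\theta=0$, where the cable need only keep some bend at all times, it is solvable in polynomial time.*

*Proof.* Guess the lean walks one at a time, then guess a simple path to the sink, and apply the theorem of Savitch (1970). A sum of square roots can be compared with $\ell$ in polynomial space (Canny 1988). The wrap of each edge is the argument of a complex number with rational parts. Multiplying these numbers in order, while counting the quadrants passed, compares the total wrap with $\theta$ exactly.

For $\theta=0$, the inner edges of a lean walk are straight. At most one straight edge leaves each node, so there are polynomially many lean walks, and we can search them all. ∎

**Corollary 2 (Anchored robot).** *If $a$ starts at $\mathbf d_a$ and must stay there, the problem is solvable in polynomial time for every $\theta$.*

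*Proof.* Consider the first bend at which the wrap accumulated from $a$ exceeds $\theta$. By Lemma 1, this bend and the cable before it are locally constant, and hence constant, during a secure motion. Let $e$ be the terminal edge along the first segment of $c_0$. It follows that $P(eK(c))$ never changes, so a solution exists only if $P(eK(c_0))$ is finishing. If it is, $b$ can retreat to this prefix and follow a shortest walk to the sink. One shortest path computation decides the matter. ∎

## 5 Planning with a Margin

Fix $\varepsilon\in(0,1)$ and put $\delta=\varepsilon/8$. By Corollary 1 we may assume $\theta>0$. We will cut the cable into $O(1/\delta)$ pieces and remember only the ends and the approximate wrap of each.

We maintain a partition of a walk into *pieces* by the following rule. A pushed edge joins the piece at that end if the resulting piece has wrap at most $\delta\theta$. Otherwise it starts a new piece. A popped edge is removed from its piece, and an empty piece disappears. We partition $P_0$ by pushing its edges in order. Thus every piece is a single edge or has wrap at most $\delta\theta$.

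**Lemma 3.** *A lean walk partitioned in this way has at most $3/\delta+4$ pieces.*

*Proof.* A piece becomes interior only when an edge $e$ starts a new piece beside it. The piece and $e$ then have total wrap above $\delta\theta$, and neither changes while the piece remains interior.

Let there be $k$ pieces. Sum this inequality over all but the first two and last two. Each edge is counted at most three times, and the first and last edges of the walk are not counted. Hence $(k-4)\delta\theta\le3\theta$. ∎

Give each edge the integer weight $\lfloor H\,\Omega(e)/(\delta^2\theta)\rfloor$. For nodes $p,p'$ and an integer $0\le i\le1/\delta$, let $Q(p,p',i)$ be a shortest walk from $p$ to $p'$ of weight at least $(i-1)H$, if one exists. Dijkstra's algorithm finds it in polynomial time, working on pairs of a node and an accumulated weight capped at $\lceil H/\delta\rceil$. The *dictionary* consists of these walks, all single edges, and the pieces of $P_0$.

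**Algorithm 1 (Search over lists of pieces).**

1. Build $\mathcal T$, $P_0$ and the dictionary.
2. A *state* is a list of at most $3/\delta+4$ dictionary walks that concatenate to a walk of length less than $\ell$ and wrap above $(1-\varepsilon)\theta$. Two states are adjacent if they differ by adding one entry at either end.
3. Search breadth first from the list of pieces of $P_0$.
4. On reaching a state whose walk is finishing, append a shortest walk to the sink and return the resulting motion. If no such state is reached, report failure.

**Theorem 2 (Soundness and completeness with a margin).** *Any motion returned by Algorithm 1 reaches the destinations while keeping $L<\ell$ and $\Omega>(1-\varepsilon)\theta$. If the WPMPP has a solution, a motion is returned. The running time is $(n/\varepsilon)^{O(1/\varepsilon)}$ times a polynomial in the input size.*

*Proof.* Adjacent states give nested walks that are secure for the threshold $(1-\varepsilon)\theta$. The proof of Theorem 1 therefore turns a path of states into the required motion. The dictionary has $O(n^4/\delta)$ entries, which gives the running time.

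For completeness, follow the lean walks of Lemma 2 together with their partitions. Let a single edge, or an unchanged piece of $P_0$, represent itself. Represent any other piece $Y$, from $p$ to $p'$, by $Q(p,p',i)$ with $i=\lfloor\Omega(Y)/(\delta^2\theta)\rfloor$.

Since $Y$ has at most $H$ edges, its weight is at least $iH-H$. So its representative is no longer than $Y$, and has wrap at least
$$(i-1)\delta^2\theta\ \ge\ \Omega(Y)-2\delta^2\theta .$$
By Lemma 3, the whole list loses at most $(3/\delta+4)\cdot2\delta^2\theta\le7\delta\theta$ of wrap.

A move adds an end piece, removes one, or alters one of wrap at most $\delta\theta$. The first two cases are steps between adjacent states. In the third, remove the old representative and then add the new one. The list in between loses at most a further $\delta\theta$. Thus all lists have length less than $\ell$ and wrap above $(1-8\delta)\theta$, so they are states. The last list has the same ends as a finishing walk and is no longer, so it is finishing. ∎

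## 6 Why is it difficult to stay wrapped?

We now show that the margin cannot be removed. The workspace will be a racetrack with parallel lanes, in which nearly all the wrap comes from short zigzags called *brakes*. The threshold forces the cable to meet $j$ brakes at all times, so the pair can advance only by meeting $j+1$ at once. Whether the cable reaches that far depends on the positions of the first and last of these brakes. In this way the follower's lane constrains the leader's.

### 6.1 The computation

For an alphabet $\Sigma=\{0,\dots,q-1\}$ with a distinguished symbol $\star$, and a function $f:\Sigma^2\to\Sigma$, put
$$F(x_1,\dots,x_N)=(x_2,\dots,x_N,f(x_1,x_2)).$$
Let $T(x)$ be the least $t\ge0$ such that $F^t(x)$ contains $\star$, or $\infty$ if there is none.

**Lemma 4.** *There are fixed $\Sigma$ and $f$, with $f(\star,\cdot)=f(\cdot,\star)=\star$, for which deciding whether $T(x)<\infty$ is PSPACE-hard on words of odd length $N\ge3$. For infinitely many such $N$, some $x$ has $2^{\Omega(N)}\le T(x)<\infty$.*

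Here, and in exponents below, $\Omega(\cdot)$ has its usual asymptotic meaning.

*Proof.* Fix a deterministic one-tape machine that decides a PSPACE-complete language in linear space. Have it first run a binary counter as long as its input, and have it stay put after halting. Pad its tape to $S-1$ cells, where $S=2N-1$ and $N$ is odd.

Write its successive configurations, each preceded by a separator, as one sequence $y_0y_1\cdots$. Then $y_{s+S}$ is a fixed function of $y_{s-1},y_s,y_{s+1}$ for all $s\ge1$. Put $x_t=(y_{2t-2},y_{2t-1})$. The pair $x_{t+N}=(y_{2t-1+S},y_{2t+S})$ is then a fixed function of $x_t$ and $x_{t+1}$, and $x_1,\dots,x_N$ can be read off the input.

Finally, identify all pairs containing the accepting state with $\star$, and make $\star$ absorbing. This changes nothing before the machine accepts. ∎

Since $\star$ is absorbing, $T(F(x))=\max(T(x)-1,0)$. Also, a $\star$ at position $t\ge2$ of the generated sequence produces one at positions $t+N-1$ and $t+N$. Hence, if $T(x)<\infty$, then $F^t(x)=(\star,\dots,\star)$ for all large $t$.

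### 6.2 The workspace

We use the following constants, which depend only on $q$:
$$R=q^2,\quad M=4R+2,\quad D=24M+8R,\quad U=10D,\quad G=20qU,\quad G'=G+\tfrac{D}{10}.$$

A *bump* of height $h$ replaces a unit segment of a line by the other three sides of a $1\times h$ rectangle. A *brake* is a row of $M$ bumps, one unit apart, so it has $4M$ corners. Bumps have height $1$ unless stated otherwise.

We construct a rectilinear plane graph $\Gamma$, starting with its lower half. Two vertical *rails* run along $x=0$ and $x=10G$, from $y=0$ down to $y=-2M-4R$. For $r=1,\dots,R$, a horizontal *lane* joins them at $y=-2M-4r$. The left rail carries one brake, the *hub*, which starts at $(0,0)$ and runs downward, with its bumps pointing left.

Label the lanes by the $R$ pairs $(\alpha,\beta)\in\Sigma^2$, and call $\gamma=f(\alpha,\beta)$ the *output* of a lane. Each lane carries nine brakes, with bumps pointing up. The brake in *slot* $i$ starts at $x=iG+U\varphi$, where its *offset* $\varphi$ is given below. The hub counts as slot $0$.

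| slot | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\varphi$ | $0$ | $2q+\alpha$ | $2q-\alpha$ | $\gamma$ | $-\gamma$ | $0$ | $\gamma$ | $-\gamma$ | $2q+\beta$ | $2q-\beta$ |

In the first brake of lane $r$, give $2(R-r)$ of the bumps height $3$.

The upper half of $\Gamma$ is the lower half rotated by $\pi$ about $(5G,0)$. A *forward route* circulates counterclockwise. It runs down the left rail, along any lower lane, up the right rail, along any upper lane, and so on. A half-lap through lane $r$ has length
$$10G+2(2M+4r)+20M+8(R-r)=10G+D,$$
which does not depend on $r$. It passes ten brakes and exactly two other corners, where it enters and leaves the lane.

To obtain the free space $\mathscr W^\star$, thicken $\Gamma$ to $\Gamma+[-w,w]^2$, where $w=1/(8M)$. Then, at each corner $z$ where forward routes turn, move the reflex vertex on the inside of the turn to $z$ itself. Every wall stays on its own side of $\Gamma$ and tilts by at most $w$ radians, and opposite walls remain disjoint. This has two consequences.

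- Every forward route is taut, and turns by exactly $\pi/2$ at each corner.
- No taut path turns by more than $\pi/2+2w$ at a vertex.

Cut the corridor by perpendicular segments, the *gates*, half a unit before and after each brake. From now on a brake is the closed region between its gates. The remaining regions are *gaps*. A gap is a straight corridor, or a tree of corridors joining a hub to the $R$ adjacent brakes of slot $1$ or of slot $9$. Each gap has at most $2R$ reflex vertices, and each brake has $4M$.

The cover $X$ is a tree of copies of these regions. Gates are segments, so a taut path cannot cross a gate of $X$ and return. It therefore follows a simple path of this tree.

### 6.3 What a secure cable can do

Given an odd $N\ge3$, put
$$j=10N-5,\qquad \kappa=2\pi M,\qquad \ell=jG'+(2q+\tfrac12)U,\qquad \theta=j\kappa+(N-2)\pi .$$
Thus $\kappa$ is the wrap that a forward route gains in one brake.

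The *word* of a configuration lists the brakes of $X$ that it meets, in order from $a$ to $b$. A *run* is a list of consecutive brakes of a forward route. A *window* is a run of $j$ brakes. A *link* is a run of $j+1$ brakes whose first and last offsets $\varphi,\varphi'$ pass the test
$$\varphi'\le\varphi+2q. \tag{1}$$
A *shift* replaces one of the two windows in a link by the other.

**Lemma 5.**

*(a) Consider a run of $i+1$ brakes with first and last offsets $\varphi,\varphi'$. A taut path in $X$ from its first brake to its last has length within $4D$ of $iG'+U(\varphi'-\varphi)$.*

*(b) If $L(c)<\ell$ and the word of $c$ contains a window, then that word is a window or a link.*

*(c) A part of a forward route that passes fully through a window has wrap above $\theta$.*

*(d) If the word of $c$ is a run of fewer than $j$ brakes, then $\Omega(c)\le\theta-\pi$.*

*Proof.* (a) Number the brakes along the route, so that brake $m$ has slot $m\bmod10$. With a suitable origin, a point of the route in brake $m$ has arc length coordinate
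$$mG+U\varphi+D\lfloor m/10\rfloor+e,\qquad -\tfrac12\le e\le2D,$$
where $\varphi$ is the offset of that brake. For two points of the route, the estimate therefore holds with error at most $3D+\frac12$. The route is a shortest path in $X$, and every point of a brake is within $\frac12$ of it. The triangle inequality gives (a).

(b) Offsets lie in $(-q,3q)$. By (a), a cable meeting a run of $i+1$ brakes has length at least $iG'-5qU$. Since $\ell\le jG'+3qU$, a run of $j+2$ brakes is too long.

Suppose that a brake adjacent to a window in the word does not continue the run. Then the cable doubles back at a rail, between two brakes of slot $9$ or two of slot $1$. This stretch has length at least $2G-7qU$, and so
$$L(c)\ \ge\ (j-1)G'+2G-12qU\ \ge\ jG'+7qU\ >\ \ell .$$
Hence the word is a run of $j$ or $j+1$ brakes. In the second case (a) forces (1), because $4D<U/2$.

(c) The brakes contribute $j\kappa$. The $j-1\ge10(N-1)$ gaps between them contain at least $2(N-1)$ corners. So the wrap is at least $j\kappa+(N-1)\pi$.

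(d) Let the run have $i$ brakes. If $i\ge3$, then $c$ crosses the entry gate of the second brake at a point $p$, and the exit gate of the second last brake at a point $p'$. Consider the path that goes straight from $p$ to the next corner, follows the forward route to the last corner before $p'$, and goes straight to $p'$. It is taut, so it is this part of $c$. All but two of its turns are exactly $\pi/2$, and at most $2N$ of them lie outside brakes.

The rest of $c$, or all of it if $i\le2$, meets at most two brakes and four gaps. Each such brake contributes at most $4M(\pi/2+2w)=\kappa+1$, and each such gap at most $2R\pi$. Altogether,
$$\Omega(c)\ \le\ (j-1)\kappa+3+N\pi+8R\pi\ \le\ \theta-\pi,$$
since $\kappa=(8R+4)\pi$. ∎

The *standard configuration* of a window follows its forward route from the first gate of the window to the last.

**Lemma 6.** *The standard configurations of two windows related by a shift are joined by a secure motion.*

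*Conversely, let a motion start at a standard configuration and keep $L<\ell$ and $\Omega>\theta-\pi$. Then its word is always a window or a link. At a suitable finite increasing sequence of times, which includes the first and last, the first $j$ brakes of the word form windows that are successively equal or related by a shift.*

*Proof.* For a forward shift, $b$ advances along the route through the new brake, and then $a$ advances to the entry gate of the second brake. The length stays below $\ell$ by (1) and Lemma 5(a). The wrap stays above $\theta$ by Lemma 5(c). A backward shift is the reverse motion.

For the converse, note that the brakes are closed and locally finite in $X$. So every time $\tau$ has a neighborhood in which all words are subwords of the word at $\tau$. If the word at $\tau$ is a window or a link, then so are the nearby words, by Lemma 5(d). If a nearby word is a window or a link, then so is the word at $\tau$, by Lemma 5(b).

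The set of times at which the word is a window or a link is therefore open and closed, and so contains all times. By compactness, there is a finite increasing sequence of times at which consecutive words are nested. Two such words are equal, or are a link and one of its windows. ∎

### 6.4 The cable as a memory

A window is *at rest* if its first brake has slot $5$. Its last brake then has slot $9$, and it meets exactly $N$ lanes of $X$. Its *content* is the list of their outputs.

**Lemma 7.** *A window at rest with content $x$ can be shifted forward to one with content $F(x)$, by letting $b$ take the lane labeled $(x_1,x_2)$. In any sequence of shifts, two successive windows at rest have equal contents, or one content is the image of the other under $F$.*

*Proof.* Consider the shifts between two successive windows at rest. Number the brakes so that the index $m$ of the first brake stays in $[5,15]$. Let $\Lambda_t$ be the lane currently holding indices $10t+1,\dots,10t+9$.

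The window always meets $\Lambda_1,\dots,\Lambda_{N-1}$. It meets $\Lambda_0$ exactly when $m\le9$, and $\Lambda_N$ exactly when $m\ge7$. A lane cannot change while the window meets it.

A shift between $m$ and $m+1$ applies (1) to brakes $m$ and $m+10N-5$. By the table of offsets, the test is automatically passed except in four cases:

| shift | $6\leftrightarrow7$ | $7\leftrightarrow8$ | $13\leftrightarrow14$ | $14\leftrightarrow15$ |
|---|---|---|---|---|
| test | $\alpha(\Lambda_N)\le\gamma(\Lambda_0)$ | $\alpha(\Lambda_N)\ge\gamma(\Lambda_0)$ | $\beta(\Lambda_N)\le\gamma(\Lambda_1)$ | $\beta(\Lambda_N)\ge\gamma(\Lambda_1)$ |

This proves the first statement.

For the second, write $\gamma_t=\gamma(\Lambda_t)$ for $1\le t\le N-1$. Define a symbol $z$ to be $\gamma(\Lambda_0)$ when $m\le6$, and $\alpha(\Lambda_N)$ when $m\ge10$. While $7\le m\le9$, neither of these lanes can change. A passage between $m=6$ and $m=10$ therefore applies the first two tests to the same two lanes, and preserves $z$. An excursion into $7\le m\le9$ that returns to the side it came from keeps the lane defining $z$. Hence $z$ is constant.

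If $m$ never falls to $13$, then both windows at rest have $m=15$ and the same lanes. Otherwise, each of them that has $m=15$ is joined to $m=13$ by shifts during which $\Lambda_N$ is fixed. The last two tests then give $\beta(\Lambda_N)=\gamma_1$, so its content is
$$(\gamma_1,\dots,\gamma_{N-1},f(z,\gamma_1)).$$
Each of them that has $m=5$ has content $(z,\gamma_1,\dots,\gamma_{N-1})$. ∎

We can now answer the question of the introduction. In the lower lane labeled $(\star,\star)$, let $\mathbf d_a^\star$ be the point of $\Gamma$ on the entry gate of slot $5$, and let $\mathbf d_b^\star$ be the point of $\Gamma$ on the exit gate of slot $9$.

**Theorem 3.** *WPMPP is PSPACE-complete, even when the free space and destinations are fixed to be $\mathscr W^\star,\mathbf d_a^\star,\mathbf d_b^\star$. With these data, there are solvable instances with arbitrarily large $\ell$ in which every solution makes $a$ travel a distance $2^{\Omega(\ell)}$.*

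*Proof.* Membership is Corollary 1. For hardness, take $x=(x_1,\dots,x_N)$ as in Lemma 4, and put $x_{N+1}=f(x_1,x_2)$. Use the $\ell$ and $\theta$ of Section 6.3. Let $c_0$ be the standard configuration of a window at rest whose lanes are labeled
$$(x_1,x_2),\ (x_2,x_3),\ \dots,\ (x_N,x_{N+1}).$$
Its content is $F^N(x)$. It has $O(N)$ bends, and it is secure by Lemma 5(a) and (c).

Suppose that $T(x)<\infty$. By Lemmas 6 and 7, the pair can advance securely until all its lanes are labeled $(\star,\star)$ and the first is a lower lane. Since $N$ is odd, the last is a lower lane too. The robots are then at their destinations.

Conversely, take any motion to the destinations that keeps $L<\ell$ and $\Omega>\theta-\pi$. By Lemma 6, its final word is a window or a link. This word starts in slot $5$ and ends in slot $9$, so it is a window at rest. Its content contains $\star$.

By Lemmas 6 and 7, this content is joined to $F^N(x)$ by forward and backward steps of $F$. Each step preserves the finiteness of $T$ and changes a finite value by at most one. So $T(x)<\infty$, and there are at least $T(x)-N$ steps. In each step the first brake of the window moves by ten places, so $a$ crosses a hub and travels at least one unit.

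Since $\ell=\Theta(N)$, both claims follow from Lemma 4. ∎

The exponent has the right order. A fixed workspace has only $2^{O(\ell)}$ walks of length less than $\ell$, so by Theorem 1 every solvable instance in it has a solution of length $2^{O(\ell)}$.

**Corollary 3.** *Unless P = PSPACE, no Turing machine achieves the guarantee of Theorem 2 in time polynomial in the input size and $1/\varepsilon$. Unconditionally, for arbitrarily small $\varepsilon$ there are instances in $\mathscr W^\star$ on which that guarantee requires a motion of length $2^{\Omega(1/\varepsilon)}$.*

*Proof.* The converse in the preceding proof used only $\Omega>\theta-\pi$. Apply it with $\varepsilon=\pi/\theta=\Theta(1/N)$. ∎

## 7 Conclusion

When a tethered pair may take in its cable, the contents of the deque can always be discarded. A lower bound on the wrap forbids this. For an anchored robot, the bound merely freezes the bottom of a stack. For a moving pair, it turns the cable into a memory, and one fixed workspace can then simulate any computation in polynomial space. Giving up a fixed fraction of the wrap lets a planner forget all but a constant number of checkpoints along the cable, and polynomial time returns.

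Two questions remain. Our hard instances have $\theta$ proportional to $\ell$, whereas $\theta=0$ is easy, and we do not know the complexity of the exact problem for a fixed positive $\theta$. We also do not know whether a small allowance of extra cable, with no loss of wrap, is enough for planning in polynomial time.
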